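# Variational inequalities with arbitrary constraints in $\varepsilon^{-2/3}$ passes: variance reduction, sampling and coordinate queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone variational inequalities with a nonlinear finite-sum operator and an arbitrary convex regularizer or constraint. An oracle call returns one coordinate of one summand at a feasible point. Under coordinate-wise Lipschitz conditions, the extragradient method and its coordinate and variance-reduced versions need $1+T$ passes over the data, where $T$ is proportional to $1/\varepsilon$ in the monotone case and to $1/\mu$ in the strongly monotone case. We give a method that needs $\tilde O(1+T^{2/3}+T/\sqrt d)$ passes in dimension $d$. It requires neither separability of the regularizer nor monotonicity of the summands. The exponent $2/3$ cannot be lowered, and the term $T/\sqrt d$ cannot be improved by more than logarithmic factors for $T\le d^{3/2}$. The method reproduces the law of a noisy proximal iteration while reading only a small part of the operator values along its trajectory. The analysis rests on a dimension-free concentration inequality for the change of a Lipschitz function under a rotation of a Gaussian vector.

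**Keywords:** variational inequalities, coordinate methods, variance reduction, non-separable constraints, oracle complexity.

## 1. Introduction

We study the variational inequality (VI)

$$\text{find } z^*\in\mathcal Z \ \text{ such that }\ \langle F(z^*),z-z^*\rangle+h(z)-h(z^*)\ge0\quad\forall z\in\mathcal Z. \tag{1}$$

Here $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, $\mathcal Z=\operatorname{dom}h$, and $F:\mathcal Z\to\mathbb R^d$. Constraints are included in $h$, and we assume that a solution exists. Two examples show why $h$ should be allowed to couple the coordinates.

**Saddle point problems.** The problem $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ corresponds to $F=(\nabla_xf,-\nabla_yf)$, with $h$ the indicator of $\mathcal X\times\mathcal Y$. Typical sets are simplices, norm balls and flow polytopes. None of them is a product of intervals.

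**Games with shared constraints.** If player $i$ controls $z_i$ and has loss $f_i$, then $[F(z)]_i=\partial_if_i(z)$. Common resource constraints make $\mathcal Z$ a general convex set.

The operator may be a finite sum,

$$F(z)=\frac1M\sum_{m=1}^MF_m(z),\tag{2}$$

and $M=1$ is allowed. A *call* returns one number $[F_m(z)]_i$ at a point $z\in\mathcal Z$. A *pass* is $Md$ calls, the price of one value of $F$. We ask how many calls are needed to solve (1).

### 1.1. The extragradient method

The standard method for (1) is the extragradient method [2, 3]. Beznosikov, Gasnikov, Zainullina, Maslovskiy and Pasechnyuk [1] analyzed many of its randomized versions at once, using the scheme of [4]:

$$\bar z^k=\tau z^k+(1-\tau)w^k,\qquad z^{k+1/2}=\operatorname{prox}_{\gamma h}(\bar z^k-\gamma g^k),\qquad z^{k+1}=\operatorname{prox}_{\gamma h}(\bar z^k-\gamma g^{k+1/2}).$$

Here $w^k$ is a rarely updated reference point, and $g^k,g^{k+1/2}$ are estimates of the operator.

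For $L$-Lipschitz, $\mu$-strongly monotone problems, their coordinate method `Coord-ES` halves the error in $O(1+L/\mu)$ passes. The variance-reduced method `VR-ES` does so in $O(1+L/(\mu\sqrt M))$ passes. Both accept any $h$. However, the guarantee for `Coord-ES` is the same as for the deterministic method. So [1] leaves open whether access to single coordinates makes problem (1) any cheaper.

### 1.2. From minimization to VIs

• **Coordinate methods for minimization.** Randomized coordinate descent replaces the global smoothness constant by coordinate-wise constants [5]. The composite theory needs a separable $h$ [6]. `SEGA` [7] allows any $h$, but its general guarantee is that of the full gradient method.

• **Coordinate methods for VIs.** The methods of [8–10] assume that $h$ separates over the sampled blocks; see [11] for recent extensions. The closest result is due to Diakonikolas [10]. If coordinate $i$ of $F$ is $L_i$-Lipschitz, her method needs $\tilde O\big(d+(\sum_i\sqrt{L_i})^2/\mu\big)$ calls. This improves on the extragradient method when the $L_i$ are very unequal.

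• **Linear operators.** For matrix games one can sample entries of the matrix [12], or solve the game with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products [13]. These methods use linearity of the operator and particular feasible sets.

• **Lower bounds.** Randomized lower bounds for linear systems with matrix–vector queries are given in [14, 15]. They count whole products, so they do not determine the number of scalar calls.

### 1.3. Contribution

• **A faster rate for every convex $h$.** Let $\Lambda^2=\sum_iL_i^2$ and $T=\Lambda/(\mu\sqrt M)$. Theorem 1 replaces the $1+T$ passes of [1] by $\tilde O(1+T^{2/3}+T/\sqrt d)$. To our knowledge, this is the first polynomial improvement on the extragradient bound by coordinate access for nonlinear monotone operators with arbitrary constraints.

• **Optimality of the exponent.** By Theorem 2, no method has a guarantee of $\tilde O(1+T^{\alpha})$ passes with $\alpha<2/3$. This holds already for affine operators without constraints.

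• **A different way to use randomness.** We do not bound the variance of an estimator of $F$. We build an estimator whose error is, up to a negligible probability, Gaussian white noise with a law that does not depend on $F$.

The table gives the number of calls for $M=1$, $L_i=\bar L$ and $r=\bar L/\mu\ge1$, without logarithmic factors.

| Method | Regularizer | Calls |
|---|---|---|
| Extragradient [2, 3], `Coord-ES` [1] | arbitrary | $d^{3/2}r$ |
| Cyclic method [9] | separable | $d^{3/2}r$ |
| Randomized method [10] | separable | $d^2r$ |
| **Theorem 1** | **arbitrary** | $d^{4/3}r^{2/3}+dr$ |
| **Lower bound, Theorem 2** ($r\le d$) | zero | $dr$ |

Several ingredients are borrowed. The decaying anchor is Halpern's [16], and geometric families of anchors appear in [17]. Gaussian noise on a binary tree comes from differential privacy [18], and tree-structured variance reduction appears in [19]. The Poisson rejection step comes from exact simulation of diffusions [20]; see [21] for a recent use in sampling. Lemma 7 is proved by the Maurey–Pisier argument [22], with a different interpolating path.

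## 2. Main results

Norms are Euclidean.

### 2.1. Main assumptions

**Assumption 1.** The function $h$ is $\mu_h$-strongly convex, and

$$\langle F(z)-F(z'),z-z'\rangle\ge\mu_F\|z-z'\|^2\qquad\forall z,z'\in\mathcal Z,$$

where $\mu_F,\mu_h\ge0$. In the **strongly monotone case (SM)**, $\mu=\mu_F+\mu_h>0$. In the **monotone case (M)**, $\mu_F=\mu_h=0$.

**Assumption 2.** There are $L_1,\dots,L_d>0$ such that

$$\big|[F_m(z)-F_m(z')]_i\big|\le L_i\|z-z'\|\qquad\forall z,z'\in\mathcal Z,\ \ \forall m,i.$$

For $M=1$, Assumption 2 is the condition used in [8, 10], with blocks of size one. It implies that $F$ and all $F_m$ are $\Lambda$-Lipschitz, where $\Lambda=(\sum_iL_i^2)^{1/2}$. The constants are known to the method. We write $\kappa=\max\{1,\Lambda/\mu\}$.

In case (M), as in [1], we fix a compact set $\mathcal C\subset\mathcal Z$ containing a solution and use

$$\operatorname{Gap}(z)=\max_{u\in\mathcal C}\big[\langle F(u),z-u\rangle+h(z)-h(u)\big].$$

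### 2.2. The method

One stage receives $z^0\in\mathcal Z$, a bound $R\ge\|z^0-z^*\|$ and a failure probability $\delta$. It aims to halve the bound.

Let $J$ be the least positive integer with $2^J\ge3(80J^2\kappa)^2$. Then $25\le J=O(\log2\kappa)$. Put

$$K=2^J,\qquad\lambda=\ln\frac{6KMd}{\delta},\qquad\gamma=\frac{80J^2}{\mu K},\qquad\sigma=\frac{R}{6\sqrt{dK\lambda}},\qquad a_k=\frac4{k+24},\qquad\nu_j=\frac{2^{-j}}6 .$$

For $1\le k<K$, let $s=s(k)$ be the largest power of two dividing $k$, and set

$$I_k=\{k,\dots,k+s-1\},\qquad v_k=\frac{\sigma}{\gamma\sqrt{Js}},\qquad b_{k,i}=JRL_i\Big(\frac{144s}{k}+2\sqrt{\frac{s}{dK}}\Big).$$

For $0\le j<J$, the intervals $I_k$ with $s(k)=2^j$ are disjoint. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^{\{0,\dots,K-1\}}$ onto the span of their indicators.

**Algorithm 1 (one stage).**

*Initialization.* Set $w_1^0=\dots=w_J^0=z^0$ and $G^0=F(z^0)$. Independently for each $i$, draw a centered Gaussian vector $(\chi_i^0,\dots,\chi_i^{K-1})$ with covariance $\frac{\sigma^2}{\gamma^2J}\sum_{j=0}^{J-1}(I-\Pi_j)$.

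*For $k=0,\dots,K-1$:*

1. If $k\ge1$, let $s=s(k)$ and set, for every $i$,
$$G^k_i=G_i^{k-s}+\operatorname{Sample}\big(\{[F_m(z^k)-F_m(z^{k-s})]_i\}_{m=1}^M;\ b_{k,i},v_k\big).$$
2. Set $g^k=G^k+\chi^k$ and
$$\begin{aligned}z^{k+1}&=\operatorname{prox}_{\gamma h}\Big(z^k-a_k(z^k-z^0)-\sum_{j=1}^J\nu_j(z^k-w_j^k)-\gamma g^k\Big),\\ w_j^{k+1}&=w_j^k-a_k(w_j^k-z^0)+\nu_j(z^k-w_j^k),\qquad j=1,\dots,J.\end{aligned}$$

*Output* $\bar z=\frac1{K-1}\sum_{k=1}^{K-1}z^k$.

The subroutine draws a Gaussian number centered at the mean of its arguments. When $b$ is much smaller than $v$, it usually reads none of them. Reading one argument costs two calls.

**Algorithm 2:** $\operatorname{Sample}(\Delta_1,\dots,\Delta_M;\ b,v)$.

Put $y_*=1+\sqrt{2\lambda}$ and $x=y_*b/v$, and write $\bar\Delta=\frac1M\sum_m\Delta_m$.

1. If $x\ge\sqrt M$, read all arguments and return a draw from $\mathcal N(\bar\Delta,v^2)$.
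2. Otherwise put $n=\lceil x^2\rceil$ and $c=x/\sqrt n$. Repeat the following trial until $n$ numbers have been accepted.
   - Draw $y\sim\mathcal N(0,1)$ conditioned on $|y|\le y_*$, and draw $P\sim\operatorname{Poisson}(2c)$.
   - Read $P$ arguments with independent uniform indices. Clip them to $[-b,b]$ and divide by $v\sqrt n$, obtaining $u_1,\dots,u_P$.
   - Accept $y$ with probability $\prod_{l=1}^P\frac{c+yu_l}{2c}$.

   Return $v/\sqrt n$ times the sum of the accepted numbers.

The points $w_j$ play the role of the reference point of [1, 4], with one point for each time scale. They damp oscillations at all frequencies.

### 2.3. Unified theorem

Define

$$N(\mu)=Md+\sum_{i=1}^d\Big[\Big(\frac{M\sqrt d\,L_i}{\mu}\Big)^{2/3}+\frac{\sqrt M\,L_i}{\mu}\Big].\tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $z^0\in\mathcal Z$ and $\delta\in(0,1)$. Restarts of Algorithm 1 produce a point $\hat z\in\mathcal Z$ with the following guarantees, each with probability at least $1-\delta$.*

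• *In case (SM), if $R\ge\|z^0-z^*\|$ and $\varepsilon\in(0,1/2]$, then $\|\hat z-z^*\|\le\varepsilon R$. The expected number of calls is $\tilde O\big(N(\mu)\log(1/\varepsilon)\big)$.*

• *In case (M), if $R\ge\max_{u\in\mathcal C}\|u-z^0\|$ and $\varepsilon>0$, then $\operatorname{Gap}(\hat z)\le\varepsilon$. The expected number of calls is $\tilde O\big(N(\mu)\big)$ with $\mu=\varepsilon/R^2$.*

*All calls are made at points of $\mathcal Z$. The notation $\tilde O$ hides a polynomial in the logarithms of $M$, $d$, $\kappa$, $1/\delta$ and the number of stages.*

By Jensen's inequality,

$$\frac{N(\mu)}{Md}\le1+T^{2/3}+\frac T{\sqrt d},\qquad T=\frac{\Lambda}{\mu\sqrt M}.\tag{4}$$

For $T\le d^{3/2}$ this is $O(1+T^{2/3})$ passes. Larger $T$ is the natural range of cutting-plane methods [23]. The theorem counts operator calls; each stage also uses $K=\tilde O(\kappa^2)$ proximal steps.

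The proof has three parts. Lemmas 1 and 2 reduce the method to an iteration with white noise. Lemmas 3 and 4 prove that this iteration converges. Lemmas 5–8 show that the operator increments stay below $b_{k,i}$. Over $s$ steps the noise displaces the iterate by about $\sigma\sqrt{sd}$, so the main task is to remove this $\sqrt d$ from the increments. All lemmas concern case (SM).

**Lemma 1.** *Algorithm 2 reads at most $15\min\{M,\sqrt M\,x\}$ arguments in expectation. If all $|\Delta_m|\le b$, its output is within total variation distance $2Me^{-\lambda}$ of $\mathcal N(\bar\Delta,v^2)$.*

**Proof.** The first branch is immediate. In the second, $n\le M$, $c\le1$ and $|yu_l|\le c$. Let $\bar u=\mathbb Eu_1$, so that $|\bar u|\le1$. Given $y$, the acceptance probability is

$$\mathbb E\Big(\frac{c+y\bar u}{2c}\Big)^P=e^{y\bar u-c}\ge e^{-2}.$$

By Wald's identity, the expected number of readings is at most $2e^2cn\le15x\sqrt M$.

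An accepted number has law $\mathcal N(\bar u,1)$ conditioned on $[-y_*,y_*]$. This is within distance $2e^{-\lambda}$ of $\mathcal N(\bar u,1)$. If no clipping occurs, then $\bar u=\bar\Delta/(v\sqrt n)$. The rescaled sum of $n$ independent $\mathcal N(\bar u,1)$ variables then has law $\mathcal N(\bar\Delta,v^2)$. ∎

Define the *ideal run* by replacing step 1 of Algorithm 1 with

$$G^k=G^{k-s}+F(z^k)-F(z^{k-s})+v_k\zeta^k,$$

where the $\zeta^k$ are independent standard Gaussian vectors, independent of $\chi$.

**Lemma 2.** *In the ideal run, $\gamma g^k=\gamma F(z^k)-\sigma\xi^k$, where $\xi^0,\dots,\xi^{K-1}$ are independent standard Gaussian vectors.*

**Proof.** Unrolling the recursion gives $G^t-F(z^t)=\sum_{k:\,t\in I_k}v_k\zeta^k$. For a fixed coordinate, this is a centered Gaussian vector indexed by $t$, with covariance

$$\sum_kv_k^2\mathbf 1_{I_k}\mathbf 1_{I_k}^\top=\frac{\sigma^2}{\gamma^2J}\sum_j\Pi_j.$$

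Adding $\chi$ makes the covariance $(\sigma/\gamma)^2I$. Different coordinates are independent. ∎

Until the end of Lemma 8 we work with the ideal run. Write $X=(z,w_1,\dots,w_J)$ and $\iota z=(z,0,\dots,0)$. Let $\mathcal L$ be the symmetric matrix with $\langle\mathcal LX,X\rangle=\sum_j\nu_j\|z-w_j\|^2$. Then $0\preceq\mathcal L\preceq\frac13I$. Let $\mathcal P$ apply $\operatorname{prox}_{\gamma h}$ to the first component and leave the others unchanged. The ideal run is

$$X^{k+1}=\mathcal P\big(\Psi_k(X^k)+\sigma\iota\xi^k\big),\qquad\Psi_k(X)=X-a_k(X-X^0)-\mathcal LX-\gamma\iota F(z).\tag{5}$$

This defines $X^k(\xi)$ for every $\xi=(\xi^0,\dots,\xi^{K-1})\in\mathbb R^{Kd}$. For $0\le k<K$, our parameters satisfy

$$3a_k^2+3\gamma^2\Lambda^2\le a_k,\qquad\sum_{k<K}a_k\le3J.\tag{6}$$

Indeed, $a_k\le1/6$ and $3\gamma^2\Lambda^2\le1/K\le a_k/2$.

**Lemma 3.** *Let $X,X'$ have first components $z,z'\in\mathcal Z$. Put $D=X-X'$, $Y=\Psi_k(X)-\Psi_k(X')$ and $\mathcal E=a_k\|D\|^2+\langle\mathcal LD,D\rangle$. Then*

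$$\|Y-D\|^2\le\mathcal E,\qquad\|Y\|^2\le\|D\|^2-\mathcal E-2\gamma\mu_F\|z-z'\|^2.$$

**Proof.** We have $D-Y=a_kD+\mathcal LD+\gamma\iota(F(z)-F(z'))$. By (6) and $\mathcal L\preceq\frac13I$,

$$\|D-Y\|^2\le3(a_k^2+\gamma^2\Lambda^2)\|D\|^2+3\|\mathcal LD\|^2\le\mathcal E.$$

By monotonicity, $\langle D-Y,D\rangle\ge\mathcal E+\gamma\mu_F\|z-z'\|^2$. Expanding $\|D-(D-Y)\|^2$ gives the second inequality. ∎

In particular, $\Psi_k$ is nonexpansive, and so is $\mathcal P$. Hence each map $\xi\mapsto X^k(\xi)$ is $\sigma\sqrt K$-Lipschitz.

**Lemma 4.** *With probability at least $1-(K+1)e^{-\lambda}$,*

$$\|\bar z-z^*\|\le R/2\qquad\text{and}\qquad\max_{k\le K}\|X^k-X^0\|\le4JR.$$

**Proof.** Let $X^*=(z^*,\dots,z^*)$, $D_k=X^k-X^*$ and $Y_k=\Psi_k(X^k)-\Psi_k(X^*)$. Since $z^*$ solves (1),

$$X^*=\mathcal P\big(\Psi_k(X^*)-a_kD_0\big).$$

The map $\operatorname{prox}_{\gamma h}$ is $(1+\gamma\mu_h)^{-1}$-Lipschitz, so

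$$\|D_{k+1}\|^2+2\gamma\mu_h\|z^{k+1}-z^*\|^2\le\|Y_k+a_kD_0+\sigma\iota\xi^k\|^2.$$

By Young's inequality and Lemma 3,

$$\|Y_k+a_kD_0\|^2\le(1+a_k)\|Y_k\|^2+2a_k\|D_0\|^2\le\|D_k\|^2-2\gamma\mu_F\|z^k-z^*\|^2+2a_k\|D_0\|^2.$$

The vector $\xi^k$ is independent of $X^k$, so it contributes $\sigma^2d$ in expectation. Moreover,

$$(1+6J)\|D_0\|^2+K\sigma^2d\le(1+6J)(J+1)R^2+R^2\le9J^2R^2.$$

Summing over the iterations and using (6), we obtain

$$\mathbb E\|D_k\|^2\le9J^2R^2,\qquad2\gamma\mu\sum_{k=1}^{K-1}\mathbb E\|z^k-z^*\|^2\le9J^2R^2.$$

Thus $\mathbb E\|D_k\|\le3JR$ and $\mathbb E\|\bar z-z^*\|\le R/4$. Each of these norms is a $\sigma\sqrt K$-Lipschitz function of $\xi$. By Gaussian concentration, each exceeds its mean by more than $R/4$ with probability at most $e^{-\lambda}$. Finally, $\|D_0\|+R/4\le JR$. ∎

Let $U$ be the cyclic shift $(U\xi)^l=\xi^{l+1}$, with indices modulo $K$. The next lemma compares waiting $s$ steps with shifting the noise by $s$ steps.

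**Lemma 5.** *Suppose that $\max_{l\le K}\|X^l(\xi)-X^0\|\le B$. For $s\ge1$ and $0\le k\le K-s$,*

$$\|X^{k+s}(\xi)-X^k(U^s\xi)\|\le\frac{24sB}{k+24}.$$

**Proof.** Denote the left side by $e_k$, and put $t=k+24$. We have $e_0\le B$. In their next steps, both sequences use the noise $\xi^{k+s}$. Also,

$$\Psi_{k+s}(X)-\Psi_k(X)=(a_k-a_{k+s})(X-X^0),$$

and $\Psi_k$ is $(1-a_k/2)$-Lipschitz by Lemma 3. Therefore

$$e_{k+1}\le\Big(1-\frac2t\Big)e_k+\frac{4sB}{t^2}.$$

If $e_k\le24sB/t$, the right side is at most $24sB(t-1)/t^2\le24sB/(t+1)$. ∎

The reference points are needed in the next lemma. It replaces the general sensitivity $\sigma\sqrt K$ by roughly $\sigma\sqrt s$ for perturbations that are differences at lag $s$.

**Lemma 6.** *Let $1\le s\le K$, $\theta\in\mathbb R^{Kd}$ and $\eta=(I-U^{-s})\theta$. For every $\xi$ and $k\le K$,*

$$\|X^k(\xi+\eta)-X^k(\xi)\|^2\le34Js\,\sigma^2\|\theta\|^2.$$

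**Proof.** Absorbing $\sigma$ into $\theta$, we may assume that the inputs of $\mathcal P$ are perturbed by $\iota\eta^l$. Let $D_l,Y_l,\mathcal E_l$ be the quantities of Lemma 3 for the two runs, and put $S=\sum_{l<k}\mathcal E_l$. A superscript $z$ denotes the first component.

We have $D_0=0$, $\|D_{l+1}\|\le\|Y_l+\iota\eta^l\|$ and $\|\eta\|\le2\|\theta\|$. Lemma 3 gives

$$\|D_k\|^2+S\le2\sum_{l<k}\langle Y_l^z,\eta^l\rangle+4\|\theta\|^2.\tag{7}$$

Choose $j\in\{1,\dots,J\}$ with $s\le2^j\le2s$, so that $\frac1{12s}\le\nu_j\le\frac1{6s}$. Let $u_l$ be the $w_j$-component of $D_l$. By Lemma 3 and the definition of $\mathcal E_l$,

$$\|Y_l^z-u_l\|\le\|Y_l-D_l\|+\|D_l^z-u_l\|\le(1+\nu_j^{-1/2})\sqrt{\mathcal E_l}\le5\sqrt{s\mathcal E_l}.$$

Hence

$$\sum_{l<k}\langle Y_l^z-u_l,\eta^l\rangle\le10\sqrt{sS}\,\|\theta\|.\tag{8}$$

Now put $\Theta^l=\theta^l+\theta^{l-1}+\dots+\theta^{l-s+1}$. Then

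$$\eta^l=\Theta^l-\Theta^{l-1},\qquad\|\Theta^l\|^2\le s\|\theta\|^2,\qquad\sum_{l<K}\|\Theta^l\|^2\le s^2\|\theta\|^2.$$

The update of $w_j$ reads $u_{l+1}-u_l=\nu_j(D_l^z-u_l)-a_lu_l$. By Cauchy–Schwarz, $\|u_{l+1}-u_l\|^2\le(\nu_j+a_l)\mathcal E_l$. Summation by parts, with $u_0=0$, gives

$$\begin{aligned}\sum_{l<k}\langle u_l,\eta^l\rangle&=\sum_{l<k}\langle u_l-u_{l+1},\Theta^l\rangle+\langle u_k,\Theta^{k-1}\rangle\\&\le\sqrt S\Big(\sum_{l<k}(\nu_j+a_l)\|\Theta^l\|^2\Big)^{1/2}+\sqrt s\,\|D_k\|\|\theta\|\\&\le\sqrt s\,\|\theta\|\big(2\sqrt{JS}+\|D_k\|\big).\end{aligned}\tag{9}$$

Substitute (8) and (9) into (7), and use $10\le2\sqrt J$:

$$\|D_k\|^2+S\le2\sqrt s\,\|\theta\|\big(4\sqrt{JS}+\|D_k\|\big)+4\|\theta\|^2\le S+\tfrac12\|D_k\|^2+(16J+6)s\|\theta\|^2.$$

The claim follows. ∎

It remains to bound the effect of shifting the noise. The following inequality holds for any orthogonal matrix and does not depend on the dimension.

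**Lemma 7.** *Let $O$ be an orthogonal matrix, $\xi$ a standard Gaussian vector and $\Phi$ a Lipschitz function. Suppose that, almost everywhere,*

$$2\sum_{n\ge1}\frac{\|(I-O^n)\nabla\Phi\|^2}{n^2}\le V.$$

*Then $\mathbb P\big(|\Phi(O\xi)-\Phi(\xi)|>t\big)\le2e^{-t^2/(2V)}$.*

**Proof.** The hypothesis is a convex constraint on $\nabla\Phi$, so it is preserved by mollification. We may therefore assume that $\Phi$ is smooth.

Split the space into orthogonal invariant planes and lines of $O$. Identify each plane with $\mathbb C$, so that $O$ acts as multiplication by $e^{i\varphi}$ with $\varphi\in[0,\pi]$. On a line, $\varphi$ is $0$ or $\pi$. Put $\alpha=1-\varphi/\pi$ and $\beta=\sqrt{1-\alpha^2}$.

Let $\xi'$ be an independent copy of $\xi$. On each piece define, for $r\in[0,1]$,

$$Z_r=e^{-i\pi\alpha r}\big[(\cos\pi r+i\alpha\sin\pi r)\,\xi+\beta\sin(\pi r)\,\xi'\big].$$

On the lines these coefficients are real. We have $Z_0=\xi$ and $Z_1=O\xi$.

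Let $q(r)=(\cos\pi r+i\alpha\sin\pi r,\ \beta\sin\pi r)\in\mathbb C^2$. Direct calculation gives

$$\|q\|=1,\qquad q^*\dot q=i\pi\alpha,\qquad\|\dot q\|=\pi.$$

So the coefficient vector $p=e^{-i\pi\alpha r}q$ satisfies

$$\|p\|=1,\qquad p^*\dot p=0,\qquad\|\dot p\|^2=\pi^2(1-\alpha^2)=\varphi(2\pi-\varphi).$$

Consequently, $Z_r$ is standard Gaussian and $\dot Z_r$ is independent of $Z_r$. On the piece under consideration, $\dot Z_r$ has covariance $\varphi(2\pi-\varphi)I$.

Now use the Fourier series

$$\varphi(2\pi-\varphi)=2\sum_{n\ge1}\frac{|1-e^{in\varphi}|^2}{n^2}.$$

It shows that, conditionally on $Z_r$, the variable $\langle\nabla\Phi(Z_r),\dot Z_r\rangle$ is centered Gaussian with variance at most $V$. By Jensen's inequality, for every real $c$,

$$\mathbb Ee^{c(\Phi(O\xi)-\Phi(\xi))}\le\int_0^1\mathbb Ee^{c\langle\nabla\Phi(Z_r),\dot Z_r\rangle}\,dr\le e^{c^2V/2}.$$

Chernoff's bound completes the proof. ∎

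**Lemma 8.** *With probability at least $1-(K+1+2KMd)e^{-\lambda}$, the conclusion of Lemma 4 holds and*

$$\big|[F_m(z^k)-F_m(z^{k-s(k)})]_i\big|\le b_{k,i}\qquad\text{for all }m,\ i\text{ and }1\le k<K.\tag{10}$$

**Proof.** Fix $m,i,k$, and let $s=s(k)$. If $k=s$, then (10) follows from $\|z^k-z^0\|\le4JR$. Otherwise $k\ge3s$. Put $\Phi(\xi)=[F_m(z^{k-s}(\xi))]_i$. The increment in (10) equals

$$\big[F_m(z^k(\xi))-F_m(z^{k-s}(U^s\xi))\big]_i+\big(\Phi(U^s\xi)-\Phi(\xi)\big).$$

On the event of Lemma 4, Lemma 5 bounds the absolute value of the first term by

$$L_i\,\frac{96JRs}{k-s}\le\frac{144JRL_is}{k}.$$

For the second term, Lemma 6 and Assumption 2 give

$$\|(I-U^{s'})\nabla\Phi\|^2\le34Js'\sigma^2L_i^2\qquad(1\le s'\le K)$$

almost everywhere. Since $U^K=I$, Lemma 7 applies to $O=U^s$ with

$$68J\sigma^2L_i^2\sum_{n\ge1}\frac{\min\{ns,K\}}{n^2}\le68J\sigma^2L_i^2\,s(\ln K+2)\le68J^2s\,\sigma^2L_i^2=:V.$$

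Outside an event of probability $2e^{-\lambda}$, the second term is therefore at most

$$12J\sigma L_i\sqrt{s\lambda}=2JRL_i\sqrt{s/(dK)}$$

in absolute value. A union bound finishes the proof. ∎

**Proof of Theorem 1.**

*Accuracy of one stage.* Use the same $\chi$ in the actual and ideal runs, and couple their Gaussian draws one at a time. Suppose that the runs have agreed so far and that (10) holds at the current $(k,i)$ for all $m$. By Lemma 1, the next draws can be made equal except with probability $2Me^{-\lambda}$. There are fewer than $Kd$ draws. Together with Lemma 8, this shows that the actual output satisfies $\|\bar z-z^*\|\le R/2$ except with probability $6KMd\,e^{-\lambda}=\delta$.

*Cost of one stage.* Computing $G^0$ takes $Md$ calls. At iteration $k$ and coordinate $i$, the parameter $x$ of Algorithm 2 satisfies

$$x=\frac{y_*b_{k,i}}{v_k}\le\Xi\,\frac{L_i}\mu\Big[\sqrt d\Big(\frac sk\Big)^{3/2}+\frac sK\Big],\qquad\Xi=O(J^{7/2}\lambda),$$

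where we used $k\le K$. The function $x\mapsto\min\{M,\sqrt Mx\}$ is increasing and subadditive, so the two terms can be treated separately.

Fix $s$. The ratios $t=k/s$ are distinct positive integers. The first terms therefore contribute at most

$$\int_0^\infty\min\Big\{M,\ \frac{\Xi\sqrt{Md}\,L_i}{\mu\,t^{3/2}}\Big\}dt=3\Big(\frac{\Xi M\sqrt d\,L_i}{\mu}\Big)^{2/3}.$$

There are at most $K/s$ such iterations, so the second terms contribute at most $\Xi\sqrt ML_i/\mu$. Summing over the $J$ values of $s$ and over $i$, Lemma 1 gives $\tilde O(N(\mu))$ expected calls. Because of the clipping, this bound holds even if $R$ is not a valid bound on the distance.

*Case (SM).* Run $\lceil\log_2(1/\varepsilon)\rceil$ stages, halving $R$ each time, and divide $\delta$ equally among them.

*Case (M).* Put $\mu=\varepsilon/R^2$ and add $\frac\mu2\|z-z^0\|^2$ to $h$. The solution $z_\mu$ of the new problem satisfies $\|z_\mu-z^0\|\le\|z^*-z^0\|\le R$. By case (SM), we can find $\tilde z\in\mathcal Z$ with $\|\tilde z-z_\mu\|\le R/(8\kappa^2)$. With one more pass, compute

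$$\hat z=\operatorname{prox}_{h/\mu}\big(z^0-F(\tilde z)/\mu\big).$$

The point $z_\mu$ satisfies the same formula with $F(z_\mu)$ in place of $F(\tilde z)$. Hence $\|\hat z-z_\mu\|\le R/(8\kappa)$. It follows that $\|F(\hat z)-F(\tilde z)\|\le\mu R/4$, and that $\|\hat z-u\|\le3R$ for $u\in\mathcal C$.

Finally, $\mu(z^0-\hat z)-F(\tilde z)\in\partial h(\hat z)$. By monotonicity,

$$\begin{aligned}\langle F(u),\hat z-u\rangle+h(\hat z)-h(u)&\le\langle F(\hat z)-F(\tilde z),\hat z-u\rangle+\mu\langle z^0-\hat z,\hat z-u\rangle\\&\le\tfrac34\mu R^2+\tfrac14\mu R^2=\varepsilon.\end{aligned}$$

∎

### 2.4. Analysis for particular settings

• **Coordinate queries.** Let $M=1$ and $L_i=\bar L$. In the monotone case, Theorem 1 gives

$$\tilde O\Big(d+d^{4/3}\Big(\frac{\bar LR^2}{\varepsilon}\Big)^{2/3}+\frac{d\bar LR^2}{\varepsilon}\Big)$$

calls. The bound for `Coord-ES` on this class is $O(d+d^{3/2}\bar LR^2/\varepsilon)$. On an individual problem the global Lipschitz constant $L$ may be smaller than $\Lambda$. Our bound is then the better one when $L/\mu$ exceeds the right side of (4) by more than logarithmic factors.

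• **Importance sampling.** The method queries coordinates with large $L_i$ more often. For $M=1$, put $H=(\sum_i\sqrt{L_i})^2/\mu$. Then (3) is at most $d+d^{1/3}H^{2/3}+H=O(d+H)$. Up to logarithms, it is therefore never worse than the bound of [10] with blocks of size one, and it holds for non-separable $h$.

• **Variance reduction.** For equal $L_i$, `VR-ES` needs $O(Md+\sqrt M\,d^{3/2}\bar L/\mu)$ calls to halve the error. In (3), the term linear in $1/\mu$ is $\sqrt M\,d\bar L/\mu$. Thus sampling summands and sampling coordinates give savings in the same method.

• **Quantization.** In the second branch of Algorithm 2, each clipped argument may be replaced by its unbiased one-bit quantization with values $\pm b$. The proof of Lemma 1 uses only independence, the mean and the range, so it is unchanged.

• **Lower bound.** The following theorem is proved in the Appendix.

**Theorem 2.** *There are constants $c,p_0>0$ with the following property. Let $p$ be an integer with $p_0\le p\le d/4$, and let $M=1$, $h=0$ and $L_i=400p\mu$. Suppose that a randomized method, for every affine operator satisfying Assumptions 1 (SM) and 2, and for every $z^0$ and $R\ge\|z^0-z^*\|$:*

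- *returns a point within $R/4$ of $z^*$ with probability at least $1-1/d$;*
- *makes at most $N$ calls in expectation.*

*Then $N\ge c\,dp/\log d$.*

In this family $T=400p\sqrt d$, so the lower bound is $\Omega\big(T/(\sqrt d\log d)\big)$ passes. For $p=\lfloor d/4\rfloor$ it becomes $\Omega(T^{2/3}/\log T)$ passes. Hence the last term of (4) is necessary up to logarithms, and $2/3$ is the best exponent for a bound in terms of $T$ alone.

## 3. Conclusion

Access to single coordinates lowers the complexity of monotone VIs with arbitrary convex constraints. Under coordinate-wise Lipschitz conditions, the $T$ passes of the extragradient family become $\tilde O(T^{2/3})$ for $1\le T\le d^{3/2}$, and this exponent is optimal.

Three questions remain. For $\bar L/\mu\ll d$, there is a gap between our upper bound $d^{4/3}(\bar L/\mu)^{2/3}$ and our lower bound $d\bar L/\mu$. We have not proved that the dependence on $M$ is optimal. Finally, the method has large constants and uses $\tilde O(\kappa^2)$ proximal steps, so a practical version would need further work.

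## Appendix. Proof of Theorem 2

As in [14], the argument uses the least singular value of a random matrix. Notation is local to this appendix, and $p$ is sufficiently large.

Let $H\in\mathbb C^{p\times p}$ and $b\in\mathbb C^p$ have independent standard complex Gaussian entries. By [24],

$$\mathbb P\big(\sigma_{\min}(H)\le t\big)=1-e^{-pt^2}\le pt^2.\tag{11}$$

Call $(H,b)$ *good* if $\|H\|\le3\sqrt p$, $\sigma_{\min}(H)\ge1/(10\sqrt p)$ and $\|b\|\le2\sqrt p$. This has probability at least $0.98$. Put $\tau=p^{-7}$.

**Step 1: reduction to a linear system.** By scaling, take $\mu=1/(100\sqrt p)$. Draw $n=\lfloor d/(4p)\rfloor$ independent pairs $(H_t,b_t)$, each conditioned to be good.

On the $t$-th copy of $\mathbb C^{2p}=\mathbb R^{4p}$, set $\mathcal A(x,y)=(H_t^*y,\ b_t-H_tx)$. Set $\mathcal A=0$ on the unused coordinates. The linear part of $\mathcal A$ is skew-symmetric. The point $z^\dagger$ with blocks $(H_t^{-1}b_t,0)$ and zero unused coordinates is a zero of $\mathcal A$, and $\|z^\dagger\|\le20p\sqrt n$.

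Starting from $z_0=0$, apply the method to $F(z)=\mathcal A(z)+\mu(z-z_k)$ with initial point $z_k$. Call its output $z_{k+1}$, after setting the unused coordinates to zero. This operator is $\mu$-strongly monotone and $400p\mu$-Lipschitz.

If $\|z_k-z^\dagger\|\le R_k$, the zero of $F$ is within $R_k$ of $z_k$ and within $R_k/10$ of $z^\dagger$. A successful run therefore gives $\|z_{k+1}-z^\dagger\|\le R_k/2$. After $O(\log d)$ successful runs we have, for each $t$, a vector $\hat x_t$ with $\|H_t\hat x_t-b_t\|\le\tau$ and $\|\hat x_t\|\le21p$. All runs succeed with probability $1-O(\log d/d)$.

Each call is determined by at most one complex linear measurement of one matrix $H_t$. For some $t$, the expected number of measurements of $H_t$ up to the end of the first unsuccessful run is $O(N\log d/n)$. Regard the other pairs as internal randomness, and remove the conditioning on the $t$-th pair.

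Suppose that $N<c\,dp/\log d$ with $c$ small enough. By Markov's inequality, we obtain a procedure that knows $b$, makes at most $p^2/1000$ adaptive linear measurements of $H$, and returns $\hat x$ such that

$$\|\hat x\|\le21p\ \text{ always},\qquad\mathbb P\big(\|H\hat x-b\|\le\tau\big)\ge0.9.\tag{12}$$

We show that this is impossible.

**Step 2: a sphere of indistinguishable matrices.** Orthonormalize the measurements successively. Conditionally on $b$, the internal randomness and the answers, $H=\bar H+W$, where $W$ is standard complex Gaussian on the unmeasured subspace. Each answer is a fresh standard Gaussian, so $\mathbb E\|\bar H\|_F^2\le p^2/1000$.

Let $W_1,W_2$ be conditionally independent copies of $W$, and put

$$H(\omega)=\bar H+\omega_1W_1+\omega_2W_2,\qquad\omega\in\mathbb C^2.$$

For each $\omega$ on the unit sphere $S^3$, the triple $(H(\omega),b,\hat x)$ has the same law as $(H,b,\hat x)$.

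Apply (12) at $\omega=(1,0)$, $(-1,0)$ and $(0,1)$. With probability at least $0.7$,

$$\|\bar H\hat x-b\|\le\tau,\qquad\|W_1\hat x\|\le\tau,\qquad\|W_2\hat x\|\le2\tau.$$

Then $\|H(\omega)\hat x-b\|\le4\tau$ on all of $S^3$. By Markov's inequality, with probability at least $0.93$ we also have $\|\bar H\|_F^2\le p^2/50$ and $\|W_1\|,\|W_2\|\le10p$.

**Step 3: the sphere contains a singular matrix.** Suppose that the polynomial $\det H(\omega)$ has no zero on $S^3$. By Hartogs' extension theorem, its reciprocal extends holomorphically to the unit ball. The mean value inequality then gives

$$|\det\bar H|^{-1}\le\int_{S^3}|\det H(\omega)|^{-1}\,d\omega,$$

where $d\omega$ is normalized surface measure.

If $\|\bar H\|_F^2\le p^2/50$, the left side is at least $(50/p)^{p/2}$ by the arithmetic–geometric mean inequality. The variable $|\det H|^2$ is distributed as a product of independent Gamma variables with shapes $1,\dots,p$. So the right side has expectation

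$$\prod_{k=1}^p\frac{\Gamma(k-1/2)}{\Gamma(k)}\le\frac{2^p}{\sqrt{p!}}\le\Big(\frac{4e}p\Big)^{p/2}.$$

By Markov's inequality, the probability that $\|\bar H\|_F^2\le p^2/50$ and there is no zero on $S^3$ is at most $(4e/50)^{p/2}$.

**Step 4: contradiction.** With probability at least $1/2$, all the bounds of Step 2 hold and $H(\omega)$ is singular at some point of $S^3$. On the cap of radius $\tau/(15p)$ around this point, $\sigma_{\min}(H(\omega))\le\tau$. Averaging over $\omega$, we get, for an absolute constant $c'>0$,

$$\mathbb P\big(\sigma_{\min}(H)\le\tau,\ \|H\hat x-b\|\le4\tau\big)\ge c'\tau^3/p^3.\tag{13}$$

Let $u$ be a unit left singular vector of $H$ for its least singular value. On the event in (13),

$$|u^*b|\le4\tau+\tau\|\hat x\|\le25p\tau.$$

The vector $b$ is independent of $H$. By (11), this event has probability at most $p\tau^2(25p\tau)^2=625p^3\tau^4$. For $\tau=p^{-7}$ and large $p$, this contradicts (13). ∎
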